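# How Many Outcomes Must the Jackknife Delete? A Sharp Threshold for Covariate Adjustment with Penalized GLMs in Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackknife score-based adjustment (JASA) predicts each outcome in a randomized trial from a generalized linear model (GLM) that omits that outcome but keeps all covariates. The resulting estimator is exactly unbiased. With many covariates the fit has to be penalized or constrained, and the distribution of the estimator is then not understood. We show that deleting one outcome is not enough: with $p$ covariates, $n$ units and $p/n$ bounded away from zero, the estimator can have a non-Gaussian limit even when the working model is the Lasso. We then determine how much deletion is enough. If $d$ outcomes are deleted on average for each prediction, the estimator is asymptotically normal for every design matrix and every convex penalty **if and only if** $\min\{p/n,\sqrt n/d\}\to0$. In particular, $d\gg\sqrt n$ removes every restriction on the dimension. The result is design-based and requires no sparsity, no smoothness of the penalty, no correct model and no convergence of the fitted values. In the same range we obtain valid Wald intervals and a calibrated estimator that is asymptotically never less efficient than the difference in means. For $K$-fold deletion with $K\to\infty$, the threshold is $K=o(\sqrt n)$.

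**Keywords:** Randomized Clinical Trials, Covariate Adjustment, Generalized Linear Models, Delete-$d$ Jackknife, Lasso, Calibration

## 1 Introduction

Regulators encourage covariate adjustment in randomized trials, but recommend no general method when the covariates are numerous relative to the sample size [1]. Zhao, Wang, Ren, Zhao, Lu and Liu [2] proposed JASA for this situation. They observed that the score of a canonical GLM has one part involving outcomes and another involving only covariates, and that only the first part needs to be jackknifed. Their estimator is exactly unbiased under Bernoulli randomization and does not depend on a sample split.

They establish asymptotic normality when $p=o(n^{2/3})$ and the score equations are solved exactly. When $p$ is large these equations may have no solution, so their software solves constrained problems instead. They leave open both the theory of constrained fits and the precise conditions for normality as $p$ grows.

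For least squares, normality persists when $p$ is proportional to $n$ [3]. A convex penalty preserves the Lipschitz dependence of the fit on the outcomes, so one might expect normality for every convex penalty. This expectation is false, and it can be restored by deleting slightly more than $\sqrt n$ outcomes for each prediction.

### Main contributions

Let $d$ be the expected number of outcomes deleted for each prediction, so that $d=1$ is JASA, and put

$$\varepsilon_n=\min\{p/n,\ \sqrt n/d\}.$$

1. If $\varepsilon_n\to0$, the estimator is asymptotically normal for all covariates and all convex penalties or constraints. A leave-two-out variance estimator gives valid Wald intervals, also after calibration (Theorem 1).
2. If $\varepsilon_n\not\to0$, normality and coverage can both fail, already for the Lasso with bounded outcomes in a balanced trial (Theorem 2). Thus $p=o(n)$, the range hoped for in [2], is exactly the range in which deleting one outcome works for every design and penalty.
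3. Calibration does no asymptotic harm in any dimension, and the extra deletion has no first-order cost when $p=o(n)$ (Proposition 1).
4. The point estimator can be approximated with negligible error using $o(\sqrt n)$ fits per arm (Proposition 2).

The main tool is a central limit theorem for leave-one-out sums built from a Lipschitz map on the discrete cube. It allows interactions of every order up to $o(\sqrt n)$ to contribute to the limit.

### Notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The design matrix $\mathbb Z\in\mathbb R^{n\times p}$, $p\ge1$, has rows $Z_i^\top$ and may contain an intercept. The orthogonal projection onto its column space is $\mathbb H$. Constants $C$ may change from line to line. They depend only on the treatment probability, the constant $C_0$ and the set $\Gamma$ introduced below.

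### Organization

Section 2 gives the setting and reviews earlier work. Section 3 presents the method and the results, and Section 4 specializes them to common outcome types. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and a Review of Related Approaches

The covariates and the potential outcomes $Y_i(0),Y_i(1)$ are fixed and may change with $n$. The assignments $T_i$ are independent Bernoulli$(\pi_1)$ variables, where $\pi_1\in(0,1)$ is fixed and known, and $\pi_0=1-\pi_1$. We observe $Y_i=Y_i(T_i)$ and estimate

$$\tau=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.$$

Let $\omega_{t,i}=\mathbb 1\{T_i=t\}/\pi_t$ and $Y^\dagger_t=(\omega_{t,i}Y_i)_{i\in[n]}$. Our only assumption on the population is the following.

**Assumption 1.** $n^{-1}\sum_iY_i(t)^4\le C_0$ for $t\in\{0,1\}$.

The closest earlier results are as follows.

- **Linear adjustment.** Lin [4] treats fixed $p$, and Lei and Ding [5] allow $p$ to grow. Lu, Yang and Wang [3] reach $p\asymp n$ under complete randomization. They use the full-sample Gram matrix, which makes the estimator essentially a quadratic form in the assignments.
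- **Nonlinear and penalized adjustment.** The generalized Oaxaca–Blinder estimator [6], its calibration [7], Lasso adjustment [8], decorrelation [9] and recent randomization tests [10] are analyzed when the fitted values approach deterministic targets. Kakehi [11] removes sparsity for a cross-fitted Lasso with the full-sample Gram matrix, using a penalty large enough to force this convergence.
- **Leave-one-out and cross-fitted estimators.** Leave-one-out adjustment was studied by Wager et al. [12] and by Wu and Gagnon-Bartsch [13]. The pairwise covariance terms in our variance formula go back to [13]. Fava [14] proves central limit theorems for cross-fitting under locality and stability conditions. He and Yan [15] find non-normal limits for cross-fitted heterogeneity tests.
- **Convex estimators under Gaussian randomness.** Bellec and Zhang [16] study the Gaussian analogue of our estimation error through its linear and quadratic approximations.

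Deleting many observations is the classical remedy of Shao and Wu [17] for jackknife variance estimation with nonsmooth statistics, and the condition $\sqrt n/d\to0$ appears in their treatment of quantiles. Averaging over subsamples is also known to stabilize learning algorithms [18, 19]. We borrow this device for a different purpose. Here the predictions can remain random in the limit, and deletion determines whether the point estimator is Gaussian.

## 3 The Delete-$d$ Jackknife Methodology

### 3.1 Penalized jackknife score equations

Let $g=\mathsf b'$ be the inverse link, $I$ a closed interval, and $\mathcal P:\mathbb R^p\to(-\infty,\infty]$ a convex penalty. Infinite values of $\mathcal P$ encode constraints. For $y\in\mathbb R^n$, define

$$\hat\beta(y)\in\underset{\beta:\ \mathbb Z\beta\in I^n}{\arg\min}\ \sum_{l=1}^n\{\mathsf b(Z_l^\top\beta)-y_lZ_l^\top\beta\}+\mathcal P(\beta).\tag{1}$$

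We assume that the minimum is finite and attained. Let $F(y)$ be the vector of fitted means $g(Z_i^\top\hat\beta(y))$, truncated to a fixed bounded interval. The two arms may use different rules $F_0$ and $F_1$, each chosen using the covariates only. We need just two properties of these rules.

**Assumption 2.** For $t\in\{0,1\}$, $i\in[n]$ and all $y,y'$,

$$|F_{t,i}(y)|\le C_0,\qquad |F_t(y)-F_t(y')|\le C_0|\mathbb H(y-y')|.$$

**Lemma 1.** *If $0<c_g\le g'\le C_g$ on $I$, then (1) satisfies Assumption 2 with a constant depending only on $C_g/c_g$ and the truncation interval.*

The lemma holds for every design because, as in [2], the term $\sum_l\mathsf b(Z_l^\top\beta)$ runs over all units whatever the assignment.

Fix $q\in[0,1/2]$, and let the random set $S\subseteq[n]$ contain each unit independently with probability $q$. Put $d=1+(n-1)q$ and $\kappa=n/(n-d)$. Write $y^{-A}$ for $y$ with its entries in $A$ set to zero. The delete-$d$ prediction of $Y_i(t)$ is

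$$m_{t,i}=\mathbb E_S\,F_{t,i}\big(\kappa\,(Y_t^\dagger)^{-(S\cup\{i\})}\big).\tag{2}$$

This is a deterministic function of the data that does not depend on $T_i$. Let $m_{t,i}^{(-j)}$ be the same expression with $S\cup\{i,j\}$ in place of $S\cup\{i\}$. When $q=0$ and there is no penalty, constraint or truncation, (2) is the JASA prediction of [2].

Set $\mathbf m_i=(1,m_{0,i},m_{1,i})^\top$, and define $\mathbf m_i^{(-j)}$ likewise. For $\gamma=(\gamma_0,\gamma_1)\in\mathbb R^3\times\mathbb R^3$, let

$$\hat\tau(\gamma)=\frac1n\sum_{i=1}^n\sum_{t=0}^1(2t-1)\big\{\omega_{t,i}Y_i+(1-\omega_{t,i})\gamma_t^\top\mathbf m_i\big\},\qquad\sigma^2(\gamma)=n\operatorname{var}\hat\tau(\gamma).$$

The uncalibrated estimator uses the coefficient $\gamma^{\rm J}$ for which $\gamma_t^\top\mathbf m_i=m_{t,i}$.

### 3.2 Variance estimation and calibration

With $\theta=\theta(\gamma)=\gamma_0/\pi_0+\gamma_1/\pi_1$, define

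$$\begin{aligned}\hat V(\gamma)={}&\frac1n\sum_{i,t}\frac{\omega_{t,i}}{\pi_t}(Y_i-\gamma_t^\top\mathbf m_i)^2\\&+\frac1n\sum_{i\ne j}(T_i-\pi_1)(T_j-\pi_1)\ \theta^\top(\mathbf m_i-\mathbf m_i^{(-j)})\ \theta^\top(\mathbf m_j-\mathbf m_j^{(-i)}).\end{aligned}\tag{3}$$

The first line is a Neyman-type estimator. The second accounts for the influence of two units on each other's predictions, and can be of order one when $p\gtrsim n$.

Fix a nonempty compact convex set $\Gamma\subset\mathbb R^6$. Write $V(\gamma)=\mathbb E\hat V(\gamma)$, and choose

$$\hat\gamma\in\arg\min_\Gamma\hat V,\qquad\gamma^*\in\arg\min_\Gamma V.$$

Taking $\Gamma=\{\gamma^{\rm J}\}$ means no calibration. Minimizing only the first line of (3) would give the least squares calibration of [2, 7]. The Wald interval is

$$\hat\tau(\hat\gamma)\pm z\sqrt{\hat V(\hat\gamma)_+/n},\tag{4}$$

with nominal level $\mathbb P\{|\mathcal N(0,1)|\le z\}$.

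### 3.3 The threshold

**Theorem 1 (Sufficiency).** *Suppose Assumptions 1 and 2 hold.*

*(i) For every fixed $\gamma$, $\mathbb E\hat\tau(\gamma)=\tau$ and $V(\gamma)=\sigma^2(\gamma)+\sigma_\tau^2(\gamma)$, where*

$$\sigma^2_\tau(\gamma)=\frac1n\sum_i\mathbb E\{Y_i(1)-Y_i(0)-(\gamma_1-\gamma_0)^\top\mathbf m_i\}^2.$$

*(ii) With constants $C_\lambda$ that are bounded for $\lambda$ in bounded sets,*

$$\sup_{\gamma\in\Gamma}\Big|\mathbb Ee^{\mathrm i\lambda\sqrt n\{\hat\tau(\gamma)-\tau\}}-e^{-\lambda^2\sigma^2(\gamma)/2}\Big|\le C_\lambda\varepsilon_n^{1/4},\qquad\mathbb E\sup_{\gamma\in\Gamma}|\hat V(\gamma)-V(\gamma)|\le C\varepsilon_n^{1/4}.$$

*(iii) If $\varepsilon_n\to0$ and $\liminf\sigma(\gamma^*)>0$, then*

$$\frac{\sqrt n\{\hat\tau(\hat\gamma)-\tau\}}{\sigma(\gamma^*)}\overset{\rm d}\to\mathcal N(0,1),\qquad\hat V(\hat\gamma)-V(\gamma^*)\overset{\mathbb P}\to0,$$

*and the asymptotic coverage of (4) is at least nominal.*

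The term $\sigma_\tau^2$ is the usual unidentified part of a design-based variance. The next result shows that the condition $\varepsilon_n\to0$ cannot be weakened.

**Theorem 2 (Necessity).** *Let $\pi_1=1/2$ and $\Gamma=\{\gamma^{\rm J}\}$, and let $p_n,d_n$ be any sequences for which $\varepsilon_n\not\to0$. Along a subsequence, there are $n\times p_n$ designs and Lasso rules, that is, rules (1) with the identity link, $I=\mathbb R$ and $\mathcal P(\beta)=\lambda_t\|\beta\|_1$ in arm $t$, with the following properties.*

*(i) For one choice of potential outcomes in $[-1,1]$, the statistic $\sqrt n\{\hat\tau(\gamma^{\rm J})-\tau\}/\sigma(\gamma^{\rm J})$ converges to a law with an atom at zero of mass $\mathbb P\{|\mathcal N(0,1)|\ge1\}\approx0.317$.*

*(ii) For another such choice, the coverage of (4) converges to a limit strictly below the nominal level, for every $z\ge1$.*

*In both cases Assumptions 1 and 2 hold with $C_0=1$, and $\liminf\sigma(\gamma^{\rm J})>0$.*

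**Remark 1.** The threshold has a simple heuristic explanation. Two events of non-negligible probability can be connected by changing $O(\sqrt n)$ assignments, which moves the fitted vector by $O(n^{1/4})$. A Lipschitz rule can therefore switch a component of length $n^{1/4}$ on or off according to the realized assignment. A component made of interactions of order $k$ can contribute $k$ times its squared length to the variance of $n\hat\tau$. The switch thus matters when $k\sqrt n\gtrsim n$. Deleting $d$ outcomes damps interactions of order above $n/d$, and so removes these components when $d\gg\sqrt n$.

**Remark 2.** The design in Theorem 2 is artificial and ill-conditioned, and the coverage deficit in part (ii) is numerically tiny. The theorem shows that no guarantee valid for all designs exists below the threshold. It does not conflict with the good performance of JASA in the simulations of [2].

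For efficiency comparisons, let $\gamma_t^{\rm u}=(n^{-1}\sum_iY_i(t),0,0)^\top$. Then $\sigma^2(\gamma^{\rm u})$ is the asymptotic variance of the difference in means, and $V(\gamma^{\rm u})$ is the target of Neyman's variance estimator.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $\Gamma=\{\gamma:|\theta(\gamma)|\le R,\ |\gamma_1-\gamma_0|\le R\}$, with $R$ large enough that $\gamma^{\rm u},\gamma^{\rm J}\in\Gamma$. Then $\gamma^*$ minimizes each of $\sigma^2$, $\sigma_\tau^2$ and $V$ over $\Gamma$. In particular $\sigma^2(\gamma^*)\le\min\{\sigma^2(\gamma^{\rm u}),\sigma^2(\gamma^{\rm J})\}$. If the treatment effect is constant, the coverage in Theorem 1(iii) is asymptotically exact.*

*(ii) Let $\hat\tau^{\rm or}(\gamma)$ use the oracle predictions $\mu_t^*=F_t(Y(t))$, fitted to all $n$ potential outcomes. For every $q\in[0,1/2]$ and $\gamma\in\Gamma$,*

$$n\,\mathbb E\{\hat\tau(\gamma)-\hat\tau^{\rm or}(\gamma)\}^2\le C\sqrt{p/n}.$$

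### 3.4 Practical implementation: deleting folds

The expectation in (2) need not be computed. Let $q=1/K$, and give the units independent uniform labels in $[K]$, independently of the assignment. Replace (2) by the single fit that deletes the outcomes of all units sharing the label of unit $i$. Call the resulting estimator $\check\tau(\gamma)$. It requires $K$ fits per arm.

To estimate the variance, use these predictions in the first line of (3). For the second line, draw $M$ ordered pairs $i\ne j$ uniformly with replacement. For each pair, evaluate each of the two differences with its own fresh draw of $S$. Replace the double sum by $n(n-1)$ times the average of the $M$ terms, and call the result $\check V(\gamma)$.

**Proposition 2.** *Under Assumptions 1 and 2, for $K$ larger than a constant depending on $\pi_1$,*

$$\mathbb E\sup_\Gamma n(\check\tau-\hat\tau)^2\le\frac CK,\qquad\mathbb E\sup_\Gamma|\check V-\hat V|\le C\Big(\frac1{\sqrt K}+\sqrt{\frac nM}\Big).$$

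*Hence, if $K\to\infty$ and $M/n\to\infty$, Theorem 1(iii) and Theorem 2 hold with $(\check\tau,\check V)$ in place of $(\hat\tau,\hat V)$.*

The range $1\ll K\ll\sqrt n$ therefore gives both reproducibility and validity. Since $K\to\infty$, redrawing the folds changes the estimate by a vanishing fraction of its standard error. Since $K=o(\sqrt n)$, inference is valid in every dimension.

## 4 Illustration for Common Outcome Types

### 4.1 Continuous outcomes

With $g(x)=x$ and $I=\mathbb R$, problem (1) is penalized least squares with the full-sample Gram matrix. Theorem 1 covers the Lasso, group and fused Lasso, ridge regression, and box or shape constraints, at any prespecified tuning. For a linear rule before truncation, (2) does not depend on $q$, because $\kappa(1-q)=n/(n-1)$. This is why the threshold does not appear in the linear theory.

### 4.2 Binary outcomes

Take the logistic link and a fixed compact interval $I$, for instance the one that keeps fitted probabilities in $[0.01,0.99]$. Lemma 1 applies with any convex penalty, including none. The unpenalized fit then exists even under separation or when $p>n$.

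### 4.3 Count outcomes

The exponential link with compact $I$ is covered in the same way. So is a ridge-stabilized version of formulation $(\boldsymbol\mu)$ of [2],

$$F(y)=\underset{\mu\in[0,C_0]^n}{\arg\min}\ |\mathbb Z^\top(y-\mu)|^2+\lambda|\mu|^2,\qquad\lambda\ge\|\mathbb Z\|_{\rm op}^2/(4C_0^2).$$

Indeed, for $h=F(y)-F(y')$ the optimality conditions give $|\mathbb Z^\top h|^2+\lambda|h|^2\le\langle\mathbb Z^\top h,\mathbb Z^\top(y-y')\rangle$. Hence $4\lambda|h|^2\le|\mathbb Z^\top(y-y')|^2$, which implies Assumption 2.

## 5 Conclusions

Deleting one outcome makes score-based adjustment unbiased. A Gaussian limit for all designs and convex penalties requires more, as the table summarizes.

| | $d=O(\sqrt n)$, including JASA | $d\gg\sqrt n$ |
|---|---|---|
| $p=o(n)$ | Normal, equivalent to the oracle | Normal, equivalent to the oracle |
| $p\gtrsim n$ | Can fail, even for the Lasso | Normal, with variance estimator (3) |

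Several questions remain. First, our results concern the sample average effect under Bernoulli randomization. Other designs and population effects need further arguments. Second, we do not cover outcome-driven tuning, or the possibly nonconvex formulation $(\boldsymbol\beta)$ of [2]. Third, it would be useful to have checkable conditions on the design under which the Lasso is safe with $d=1$. Finally, this paper is theoretical, and the choice of $K$ at realistic sample sizes calls for a numerical study.

## Appendix A. A Central Limit Theorem on the Discrete Cube

We use the standard calculus of Bernoulli functionals [20] and the integration by parts approach to normal approximation [21]. Everything needed is derived below.

### A.1 Preliminaries

Let $s=\sqrt{\pi_0\pi_1}$ and $\xi_i=(T_i-\pi_1)/s$. For a vector-valued function $h$ on $\{0,1\}^n$, write $h^{i\to t}$ for $h$ with its $i$th argument set to $t$. Define

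$$E_ih=\pi_0h^{i\to0}+\pi_1h^{i\to1},\qquad D_ih=s(h^{i\to1}-h^{i\to0}),$$

so that $h=E_ih+\xi_iD_ih$. Put $Dh=(D_jh)_j$ and $D^2h=(D_lD_jh)_{l,j}$. Expand $h=\sum_A\hat h(A)\xi_A$ in the orthonormal basis $\xi_A=\prod_{i\in A}\xi_i$, and set

$$\|h\|_{(r)}^2=\sum_A(1+|A|)^r|\hat h(A)|^2,\qquad\|h\|^2=\|h\|_{(0)}^2=\mathbb E|h(T)|^2.$$

Then $\|h\|_{(1)}^2=\|h\|^2+\|Dh\|^2$ and $\|D^2h\|\le\|h\|_{(2)}$.

A *field* is a map $u:\{0,1\}^n\to\mathbb R^n$. Define the field $\mathsf Eu=(E_iu_i)_i$ and the *divergence* $\delta(u)=\sum_i\xi_iE_iu_i$. Directly from the definitions,

$$\mathbb E[\delta(u)h]=\sum_i\mathbb E[u_iD_ih],\qquad D_i\delta(v)=E_iv_i+\sum_{j\ne i}\xi_jE_jD_iv_j.\tag{A.1}$$

Combining the two identities gives

$$\mathbb E[\delta(u)\delta(v)]=\mathbb E\big[\langle u,\mathsf Ev\rangle+\mathcal B(u,v)\big],\qquad\mathcal B(u,v)=\sum_{i\ne j}D_ju_i\,D_iv_j.\tag{A.2}$$

The coefficient of $\xi_A$ in $\delta(u)$ is $\sum_{i\in A}\hat u_i(A\setminus i)$. By the Cauchy–Schwarz inequality,

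$$\|\delta(u)\|\le\|u\|_{(1)},\qquad\|D\delta(u)\|\le\|u\|_{(2)}.\tag{A.3}$$

Suppose $\tilde u_i=a_0(T_i)u_i^{i\to0}+a_1(T_i)u_i^{i\to1}$ with bounded $a_0,a_1$. This operation only mixes the coefficients of $u_i$ at $A$ and $A\cup\{i\}$, so

$$\|\tilde u\|_{(r)}\le C\|u\|_{(r)},\qquad r=0,1,2.\tag{A.4}$$

Let $w_j=1+Y_j(0)^2+Y_j(1)^2$, so that $\sum_jw_j^2\le Cn$, and let $\rho(x,x')=\sum_jw_j\mathbb 1\{x_j\ne x_j'\}$. Call $h$ *$M$-Hölder* if

$$|h(x)-h(x')|^2\le M\rho(x,x')\quad\text{for all }x,x'.$$

Call a field $G$ *regular* if it is $C$-Hölder and $|G_i|\le C$ for all $i$. A regular field satisfies $\|G\|_{(1)}^2\le Cn$.

**Lemma 2.** *(i) If $X$ has independent Bernoulli coordinates with variances at most $v$, and $h$ is real and $M$-Hölder, then $\operatorname{var}h(X)\le CM\sqrt{vn}$.*

*(ii) If $\Phi,\Psi$ are vector-valued and $M$-Hölder with $\|\Phi\|^2,\|\Psi\|^2\le Cn$, then*

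$$\mathbb E\big|\langle\Phi,\Psi\rangle-\mathbb E\langle\Phi,\Psi\rangle\big|\le Cn(M/\sqrt n)^{1/2}.$$

*Proof.* Let $h_0$ be a median of $h(X)$, and let $f$ be the $\rho$-distance from $X$ to $\{h\le h_0\}$. The Efron–Stein inequality gives $\operatorname{var}f\le v\sum_jw_j^2\le Cvn$. Since $f=0$ with probability at least $1/2$, we have $(\mathbb Ef)^2\le\mathbb Ef^2/2$, and hence $(\mathbb Ef)^2\le\operatorname{var}f$. Now $(h-h_0)_+^2\le Mf$. The same argument for $-h$ proves (i).

For (ii), apply (i) to $h=|\Phi\pm\Psi|$, use $\mathbb E|h^2-\mathbb Eh^2|\le4\|h\|\sqrt{\operatorname{var}h}$, and polarize. ∎

### A.2 Smoothing

For $k\ge2$, let $X^x$ be obtained from $x$ by redrawing each coordinate from Bernoulli$(\pi_1)$, independently with probability $1/k$. Put $N_kh(x)=\mathbb Eh(X^x)$, so that $N_k\xi_A=(1-1/k)^{|A|}\xi_A$.

Call a field $u$ *$k$-smooth* if it is regular, $Du$ is $Ck$-Hölder, $\|u\|_{(2)}^2\le Ckn$, and, at every point and for every $i$,

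$$|Du_i|^2\le Ck,\qquad|D^2u_i|^2\le Ck^2,\qquad\|Du\|_{\rm op}^2\le C\sqrt{nk}.\tag{A.5}$$

This property is preserved by increasing $k$, by sums, and by multiplication by bounded constants.

**Lemma 3.** *If $G$ is regular, then $N_kG$ is $k$-smooth and $\|G-N_kG\|_{(r)}^2\le\|G\|_{(r+1)}^2/k$.*

*Proof.* Let $u=N_kG$. The two norm bounds follow from $(1+j)(1-1/k)^{2j}\le Ck$ and $\{1-(1-1/k)^j\}^2\le j/k$. Using the same redraws for $x$ and $x'$ shows that $u$ is regular.

Each $X_j^x$ has variance $v_j\in[s^2/k,1/k]$. In the orthonormal basis for the law of $X^x$, the $j$th first-order coefficient of a function $h$ is $\sqrt{v_j}\,\mathbb ED_jh(X^x)/s$. Also $D_jN_kh(x)=(1-1/k)\mathbb ED_jh(X^x)$. The analogous identities hold at second order. Bessel's inequality therefore gives

$$|DN_kh(x)|^2\le k\operatorname{var}h(X^x),\qquad|D^2N_kh(x)|^2\le2k^2\operatorname{var}h(X^x),\tag{A.6}$$

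where variances of vectors are summed over coordinates. Taking $h=G_i$ proves the first two bounds in (A.5). For the third, take $h=\langle e,G\rangle$ with $|e|=1$. Lemma 2(i) bounds its variance by $C\sqrt{n/k}$.

It remains to show that $Du$ is $Ck$-Hölder. Fix $x,x'$, and let $J$ be the set where they differ. For $z\in\{0,1\}^{J^c}$ put $h(z)=\mathbb E\{G(z,X_J^x)-G(z,X_J^{x'})\}$. Then $|h|^2\le C\rho(x,x')$, and (A.6) on the coordinates $J^c$ yields

$$\sum_{j\notin J}|D_ju(x)-D_ju(x')|^2\le Ck\rho(x,x').$$

The indices $j\in J$ contribute at most $C\rho(x,x')$, since $|D_ju|^2\le Cw_j$. ∎

If $u$ is $k$-smooth, then $\mathsf Eu$ is $Ck$-Hölder. This follows from $E_iu_i=u_i-\xi_iD_iu_i$, the boundedness of $D_iu_i$, and $w_i\ge1$.

### A.3 Normal approximation

**Lemma 4.** *Let $2\le k\le\sqrt n$, and let $a\in\mathbb R^n$ be deterministic with $|a|^2\le Cn$. Suppose $u$ and $v-a$ are $k$-smooth. Put $U=\delta(u)/\sqrt n$ and $W=\delta(v)/\sqrt n$. Then*

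$$\big|\mathbb E[Ue^{\mathrm iW}]-\mathrm i\,\mathbb E[UW]\,\mathbb Ee^{\mathrm iW}\big|\le C\big\{(k/\sqrt n)^{1/2}+(k/n)^{3/4}\|u\|\big\}.$$

*Proof.* Write $e=e^{\mathrm iW}$. By (A.3), $\|DW\|^2\le Ck$. Taylor's formula gives $|D_ie|\le|D_iW|$ and $|D_ie-\mathrm ieD_iW|\le C|D_iW|^2$. Since the $u_i$ are bounded, (A.1) yields

$$\mathbb E[Ue]=\frac{\mathrm i}n\,\mathbb E\Big[e\langle u,\mathsf Ev\rangle+\sum_{i\ne j}D_j(eu_i)D_iv_j\Big]+O(k/\sqrt n).$$

The product rule reads $D_j(eu_i)=eD_ju_i+u_iD_je+s^{-1}(1-2T_j)D_je\,D_ju_i$. The expression in brackets is therefore $e\mathcal K+R_1+R_2$, where $\mathcal K=\langle u,\mathsf Ev\rangle+\mathcal B(u,v)$ and

$$R_1=\sum_jD_je\sum_{i\ne j}u_iD_iv_j,\qquad|R_2|\le C\sum_j|D_jW|\,|D_ju|\,|Dv_j|.$$

Removing the diagonal of a matrix at most doubles its operator norm. Thus (A.5) gives

$$\frac{\mathbb E|R_1|}n\le\frac{C(nk)^{1/4}\|DW\|\,\|u\|}n\le C(k/n)^{3/4}\|u\|,\qquad\frac{\mathbb E|R_2|}n\le\frac{C\sqrt k\,\|DW\|\,\|Du\|}n\le\frac{Ck}{\sqrt n}.$$

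Finally, $\mathcal K$ is the inner product of two $Ck$-Hölder functions with squared norms $O(n)$. By (A.2) its mean is $n\mathbb E[UW]$, and by Lemma 2(ii), $\mathbb E|\mathcal K-\mathbb E\mathcal K|\le Cn(k/\sqrt n)^{1/2}$. ∎

Applied once with $\|u\|\asymp\sqrt n$, Lemma 4 is useful only for $k=o(n^{1/3})$. To reach $o(\sqrt n)$ we apply it at two scales, using the fact that the high-order part of a regular field has small norm.

**Theorem 3.** *Let $G$ be regular, $\sum_ia_i^4\le Cn$ and $4\le k\le\sqrt n$. Then $W=\delta(a+N_kG)/\sqrt n$ satisfies*

$$\big|\mathbb Ee^{\mathrm iW}-e^{-\mathbb EW^2/2}\big|\le C(k/\sqrt n)^{1/2}.$$

*Proof.* For a field $v$, write $W_v=\delta(v)/\sqrt n$ and $\psi(v)=e^{\mathbb EW_v^2/2}\,\mathbb Ee^{\mathrm iW_v}$. All variances below are bounded, by (A.3). Along a segment $v=v_0+ru$, $0\le r\le1$,

$$\frac{\mathrm d}{\mathrm dr}\psi(v)=\mathrm i\,e^{\mathbb EW_v^2/2}\big\{\mathbb E[W_ue^{\mathrm iW_v}]-\mathrm i\,\mathbb E[W_uW_v]\,\mathbb Ee^{\mathrm iW_v}\big\}.$$

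The variable $W_a$ is a sum of independent terms, so $|\psi(a)-1|\le Cn^{-3/2}\sum_i|a_i|^3\le Cn^{-1/2}$.

First move from $a$ to $a+N_{\sqrt k}G$. Lemma 4 applies with $\sqrt k$ in place of $k$ and $\|u\|\le C\sqrt n$. Hence $\psi$ changes by at most $Ck^{3/8}n^{-1/4}$.

Then move from $a+N_{\sqrt k}G$ to $a+N_kG$. Here $u=N_kG-N_{\sqrt k}G$, and Lemma 3 gives $\|u\|\le Cn^{1/2}k^{-1/4}$. By Lemma 4, $\psi$ changes by at most $Ck^{1/2}n^{-1/4}$. Adding the three errors proves the theorem. ∎

The last lemma handles the observable version of $\mathcal B$.

**Lemma 5.** *Let $u,v$ be $k$-smooth with $2\le k\le\sqrt n$. For $t,t'\in\{0,1\}$ put $\tilde u_i=\omega_{t',i}E_iu_i$ and $\tilde v_j=\omega_{t,j}E_jv_j$. Then*

$$\mathbb E|\mathcal B(\tilde u,\tilde v)-\mathbb E\mathcal B(\tilde u,\tilde v)|\le Cn(k/\sqrt n)^{1/2}.$$

*Proof.* Since $E_i(\tilde u_i-u_i)=0$, we can write $\tilde u_i-u_i=\xi_iz_i$, where $z_i$ is a fixed linear combination of $u_i^{i\to0}$ and $u_i^{i\to1}$. Thus $|Dz_i|^2\le Ck$ and $|D^2z_i|^2\le Ck^2$ everywhere.

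Let $f$ be any field with $\|f\|_{(1)}^2\le Cn$ and $\|f\|_{(2)}^2\le Ckn$. Then $\mathcal B(\tilde u-u,f)=\delta(h)$, where $h_i=\langle Dz_i,D_if\rangle$ does not depend on $T_i$. With $\oplus l$ denoting a flip of the $l$th argument,

$$D_lh_i=\langle D_lDz_i,D_if\rangle+\langle(Dz_i)^{\oplus l},D_lD_if\rangle.$$

It follows that $h_i^2+|Dh_i|^2\le Ck^2|D_if|^2+Ck|DD_if|^2$. By (A.3), $\|\mathcal B(\tilde u-u,f)\|\le Ck\sqrt n$. The same holds with $v$ in place of $u$.

Because $\mathcal B$ is symmetric,

$$\mathcal B(\tilde u,\tilde v)-\mathcal B(u,v)=\mathcal B(\tilde u-u,v)+\mathcal B(\tilde v-v,\tilde u).$$

By (A.4), both $v$ and $\tilde u$ are admissible choices of $f$, so this difference has norm at most $Ck\sqrt n$. Lemma 2(ii) applied to $\mathcal B(u,v)$ completes the proof. ∎

## Appendix B. Proofs of Lemma 1, Theorem 1 and Proposition 1

*Proof of Lemma 1.* Let $\eta=\mathbb Z\hat\beta(y)$ and $\eta'=\mathbb Z\hat\beta(y')$. The objective in (1) minus $c_g|\mathbb Z\beta|^2/2$ is convex on the feasible set. Hence the objective for $y$, evaluated at $\hat\beta(y')$, exceeds its minimum by at least $c_g|\eta-\eta'|^2/2$. Adding the inequality with $y$ and $y'$ exchanged gives

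$$c_g|\eta-\eta'|^2\le\langle y-y',\eta-\eta'\rangle\le|\mathbb H(y-y')|\,|\eta-\eta'|.$$

The link is $C_g$-Lipschitz on $I$, and truncation is 1-Lipschitz. ∎

*Proof of Theorem 1.*

**Step 1: exact identities.** Put $a_i=Y_i(1)/\pi_1+Y_i(0)/\pi_0$. Since $\mathbf m_i$ does not depend on $T_i$,

$$\hat\tau(\gamma)-\tau=\frac sn\,\delta(a-\theta^\top\mathbf m).\tag{B.1}$$

This proves unbiasedness. For the fit in arm $t$, deleting an outcome has the same effect as assigning that unit to the other arm. Therefore $(T_j-\pi_1)(m_{t,i}-m_{t,i}^{(-j)})=s\,\omega_{t,j}D_jm_{t,i}$. If $\theta_t$ denotes the entry of $\theta$ that multiplies $m_t$, then

$$\hat V(\gamma)=\frac1n\sum_{i,t}\frac{\omega_{t,i}}{\pi_t}\{Y_i(t)-\gamma_t^\top\mathbf m_i\}^2+\frac{s^2}n\sum_{t,t'}\theta_t\theta_{t'}\sum_{i\ne j}\omega_{t,j}\omega_{t',i}D_jm_{t,i}D_im_{t',j}.\tag{B.2}$$

Each weight has mean one and is independent of the other factors in its term. Part (i) now follows from (A.2), (B.1) and the identity

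$$e_1^2/\pi_1+e_0^2/\pi_0=s^2(e_1/\pi_1+e_0/\pi_0)^2+(e_1-e_0)^2.$$

We also record a continuity property. Suppose the fields $m_t$ in (B.1) and (B.2) are replaced by fields $m_t'$, and all these fields have $\|\cdot\|_{(1)}^2\le Cn$. By (A.3) and the Cauchy–Schwarz inequality,

$$\sqrt n\,\|\hat\tau-\hat\tau'\|+\mathbb E|\hat V-\hat V'|\le Cn^{-1/2}\sum_t\|m_t-m_t'\|_{(1)}.\tag{B.3}$$

**Step 2: approximation by smooth fields.** Consider arm 1, as arm 0 is symmetric. With $\circ$ denoting the entrywise product, define

$$f(x)=F_1(\kappa\,x\circ Y(1)/\pi_1),\qquad\bar f(x)=\mathbb E_Sf(x^{-S}).$$

By Assumption 2, $f$ and $\bar f$ are regular. Since $m_{1,i}=\bar f_i^{\,i\to0}$, (A.4) gives $\|m_1\|_{(1)}^2\le Cn$. Part (ii) is therefore trivial if $\varepsilon_n>1/16$.

Otherwise set $k=4\sqrt{\varepsilon_nn}$, which lies in $[4,\sqrt n]$. We claim that there are regular fields $G_t$ with

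$$\|m_t-\mathsf EN_kG_t\|_{(1)}^2\le Cn\,\varepsilon_n^{1/2}.\tag{B.4}$$

*Case $\varepsilon_n=p/n$.* Assumption 2 gives $|D_j\bar f|^2\le C\mathbb H_{jj}Y_j(1)^2$. The vector $\kappa(Y_1^\dagger)^{-S}-Y(1)$ has independent entries, with means $Y_j(1)/(n-1)$ and variances at most $CY_j(1)^2$. Apply Assumption 2 again, together with Jensen's inequality, (A.4) and $\sum_j\mathbb H_{jj}^2\le p$. For every $q\in[0,1/2]$ this gives

$$\|m_1-\mu_1^*\|_{(1)}^2\le C\|\bar f-\mu_1^*\|_{(1)}^2\le C\sum_j\mathbb H_{jj}Y_j(1)^2+\frac Cn\le C\sqrt{np}.\tag{B.5}$$

So we may take $G_1$ to be the constant field $\mu_1^*$.

*Case $\varepsilon_n=\sqrt n/d$.* Here $1/q\le2\varepsilon_n\sqrt n$. The coordinates of $T^{-S}$ are independent Bernoulli$(\pi')$ variables, where $\pi'=\pi_1(1-q)$. Let $s'=\sqrt{\pi'(1-\pi')}$, and let $\xi_j'$ be the standardized coordinates. Then

$$\mathbb E[\xi_j'\mid T]=r\xi_j,\qquad r=\frac{(1-q)s}{s'},\qquad r^2=1-\frac q{1-\pi'}\le1-q.\tag{B.6}$$

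Write $f=\sum_Ac(A)\xi_A'$. Regularity gives $\sum_A(1+|A|)|c(A)|^2\le Cn$. Since $\bar f=\sum_Ar^{|A|}c(A)\xi_A$, we obtain $\|\bar f\|_{(2)}^2\le Cn/q$.

Take $G_{1,i}=\omega_{0,i}\bar f_i$. This field is regular, $\mathsf EG_1=m_1$, and $\|G_1\|_{(2)}^2\le Cn/q$ by (A.4). Lemma 3 bounds the left side of (B.4) by $Cn/(qk)\le Cn\varepsilon_n^{1/2}$. This proves the claim.

**Step 3: proof of (ii).** By (B.3) and (B.4), replacing $m_t$ by $\mathsf EN_kG_t$ costs $C\varepsilon_n^{1/4}$. After the replacement, (B.1) has the form treated in Theorem 3, and $(k/\sqrt n)^{1/2}=2\varepsilon_n^{1/4}$. Absorbing $\lambda$ into the constants gives the first bound.

After the same replacement, the first sum in (B.2) is the squared length of a $Ck$-Hölder vector, so Lemma 2(ii) applies. Lemma 5 applies to each double sum. Thus $\mathbb E|\hat V(\gamma)-V(\gamma)|\le C\varepsilon_n^{1/4}$ for each fixed $\gamma\in\mathbb R^6$. The supremum over $\Gamma$ of a quadratic polynomial is controlled by its values at finitely many fixed points, which gives the second bound.

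**Step 4: proof of (iii).** Part (ii) implies that $V(\hat\gamma)-V(\gamma^*)$ and $\hat V(\hat\gamma)-V(\gamma^*)$ tend to zero in probability. Let $U=sn^{-1/2}\sum_i\xi_i\mathbf m_i\in\mathbb R^3$, let $\Omega=\mathbb EUU^\top$, and let $h=\theta(\hat\gamma-\gamma^*)$. The function $V=\sigma^2+\sigma_\tau^2$ is a sum of two convex quadratics. The first-order condition at $\gamma^*$ therefore gives

$$h^\top\Omega h\le V(\hat\gamma)-V(\gamma^*).$$

The vector $U$ lies in the range of $\Omega$, and $\mathbb E[U^\top\Omega^+U]\le3$ for the pseudoinverse $\Omega^+$. Hence

$$n\{\hat\tau(\hat\gamma)-\hat\tau(\gamma^*)\}^2=(h^\top U)^2\le(h^\top\Omega h)(U^\top\Omega^+U)\overset{\mathbb P}\to0.$$

Normality follows from (ii) at $\gamma^*$, and coverage follows from $V(\gamma^*)\ge\sigma^2(\gamma^*)$. ∎

*Proof of Proposition 1.* The map $\gamma\mapsto(\theta(\gamma),\gamma_1-\gamma_0)$ is a linear bijection that sends $\Gamma$ to a product of two balls. The function $\sigma^2$ depends only on the first component, and $\sigma_\tau^2$ only on the second. So they are minimized separately. Under a constant effect, $\sigma_\tau^2(\gamma^*)\le\sigma_\tau^2(\gamma^{\rm u})=0$. Part (ii) follows from (B.3) and (B.5). ∎

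## Appendix C. Proof of Theorem 2

We construct a Lasso whose fit records the parity of the number of treated units in each of about $\sqrt n$ blocks. The amplitude of this signal depends on the overall treatment imbalance. Representing parity by a chain of small polytopes is a standard device in polyhedral combinatorics [22].

Pass to a subsequence on which $p\gtrsim n$ and $d\lesssim\sqrt n$. Set $b=\lfloor\sqrt{\min(p,n)}/3\rfloor$. Along a further subsequence, $b^2/n$ has a positive limit and $qb\to\vartheta\in[0,\infty)$. Throughout, $n$ is large.

Call the first $b^2$ units *active*, and divide them into $b$ consecutive blocks $B$ of size $b$. Fix

$$c=\tfrac1{50},\qquad\lambda=\tfrac1{16}+\tfrac c2-c^2,\qquad y_0=\tfrac12+2c.$$

Active units have $Y_i(1)=1$. Their control outcome is $-y_0$ for part (i) and $y_0$ for part (ii). All other potential outcomes are zero. Predictions are truncated to $[-1,1]$. In arm 0 we take the penalty so large that the fit is zero for all of the finitely many possible inputs.

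**Step 1: an auxiliary problem.** Its variable is $\zeta=(\alpha,r_+,r_-,u,v)$, where $\alpha,r_\pm\in\mathbb R$ and $u,v\in\mathbb R^{b^2}$. We use the following notation.

- $\bar u_B$ and $\bar u$ are the block means and the overall mean of $u$.
- $v_B$ is the last entry of $v$ in block $B$, and $\bar v=b^{-1}\sum_Bv_B$.
- $v_{i-}=v_{i-1}$, except that $v_{i-}=(r_+-r_-)/2$ when $i$ is first in its block.
- $\ell(\zeta)=b^{-1}\sum_i(u_i-q\alpha)$.

For $i\in B$, define the linear function

$$\eta_i(\zeta)=\frac\alpha4+\Big\{-\frac{\bar u_B-\bar u}2+\frac c{\sqrt b}(v_B-\bar v)\Big\}-c(u_i-\bar u_B).$$

Its three terms are the mutually orthogonal constant, between-block and within-block components of $\eta$. The penalty is

$$Q(\zeta)=\lambda\sum_i\mathsf X(\alpha,u_i,v_{i-},v_i)+2c^2b\sum_\pm\mathsf C(\alpha,r_\pm,2\ell(\zeta)\pm\alpha),$$

where $\mathsf C(\alpha,r,l)=|r-l|+|r+\alpha|+|r-\alpha|$ and

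$$\mathsf X(\alpha,u,v,w)=\frac14\sum_{e,e'=\pm1}|\alpha+eu+e'v+ee'w|=\frac12\sum_{e=\pm1}\max\{|\alpha+eu|,|v+ew|\}.$$

For $x\in\{0,1\}^{b^2}$, consider the problem

$$\min_\zeta\ \tfrac12|x-\eta(\zeta)|^2+Q(\zeta).\tag{C.1}$$

Put $\epsilon_i=1-2x_i$, $\chi_A=\prod_{i\in A}\epsilon_i$, $\ell_x=b^{-1}\sum_i(\epsilon_i-q)$ and $\phi(l)=(1-|l|)_+$. Let $[l]$ denote truncation to $[-1,1]$. Define $\zeta^x$ by

$$\alpha=1,\qquad u=\epsilon,\qquad r_\pm=[2\ell_x\pm1],\qquad v_i=\epsilon_iv_{i-}.$$

Then $(r_+^x-r_-^x)/2=\phi(\ell_x)$ and $v_B^x=\phi(\ell_x)\chi_B$, and every term $\mathsf X$ equals 1. Set

$$\eta^x=\eta(\zeta^x),\qquad\alpha_x=\{\langle x,\eta^x\rangle-Q(\zeta^x)\}/|\eta^x|^2.$$

Call $x$ *good* if $\max_B|\bar\epsilon_B|\le b^{-1/3}$.

**Step 2: for good $x$, the fitted vector in (C.1) is $\alpha_x\eta^x$.** For such $x$ we have $\eta_i^x=1/4-c\epsilon_i+O(b^{-1/3})$ and $Q(\zeta^x)/b^2=\lambda+O(b^{-1/3})$. The choice of $\lambda$ gives $\alpha_x=1+O(b^{-1/3})$.

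Let $\varrho=x-\alpha_x\eta^x$ and $J(\zeta)=Q(\zeta)-\langle\varrho,\eta(\zeta)\rangle$. Up to an additive constant, the objective in (C.1) is

$$J(\zeta)+\tfrac12|\eta(\zeta)-\alpha_x\eta^x|^2.$$

The function $J$ is convex and positively homogeneous, and $J(\zeta^x)=0$. It suffices to prove $J\ge0$ on $\{\alpha=1\}$. Indeed, $\zeta^x$ is then a local and hence a global minimizer of $J$, and so $\alpha_x\zeta^x$ minimizes both terms.

Let $\alpha=1$, and define

$$e_i=\mathsf X(1,u_i,v_{i-},v_i)-1\ge0,\qquad\Delta_i=1-\epsilon_iu_i+2e_i,$$

together with $\Delta=\sum_i\Delta_i$ and $\Delta'=\sum_\pm|r_\pm-r_\pm^x|$. The second formula for $\mathsf X$ shows that

$$\max\{|u_i-\epsilon_i|,\ |v_i-\epsilon_iv_{i-}|\}\le\Delta_i.$$

Iterating along each block gives $\sum_B|v_B-v_B^x|\le\Delta+b\Delta'/2$. We now bound three contributions to $J(\zeta)-J(\zeta^x)$. The constant component of $\eta$ contributes nothing, since $\alpha=1$.

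*The terms $\mathsf X$ and the within-block component.* The within-block component of $\varrho$ is $-(1/2-c\alpha_x)(\epsilon_i-\bar\epsilon_B)$. The joint contribution is

$$\sum_i\{\lambda e_i+c_i(1-\epsilon_iu_i)\},\qquad c_i=c(1/2-c\alpha_x)(1-\epsilon_i\bar\epsilon_B)\in[c/4,c].$$

Since $\lambda\ge2c$, this is at least $\sum_ic_i\Delta_i\ge c\Delta/4$.

*The between-block component.* With $\bar\chi=b^{-1}\sum_B\chi_B$, this component of $\varrho$ is

$$-\tfrac12(1-\alpha_x)(\bar\epsilon_B-\bar\epsilon)-\alpha_xcb^{-1/2}\phi(\ell_x)(\chi_B-\bar\chi).$$

Its absolute value is at most $3cb^{-1/2}$. Its contribution is therefore at least

$$-3cb^{-1/2}\{\Delta/2+c\sqrt b\,(\Delta+b\Delta'/2)\}.$$

*The terms $\mathsf C$.* The convex function $r\mapsto\mathsf C(1,r,l)$ is minimized at $[l]$, and all its slopes are odd integers. Moreover, $\mathsf C$ is 1-Lipschitz in $l$, and $|\ell(\zeta)-\ell_x|\le\Delta/b$. These terms contribute at least $2c^2b(\Delta'-4\Delta/b)$.

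Adding the three bounds gives

$$J(\zeta)\ge\{c/4-11c^2-o(1)\}\Delta+c^2b\Delta'/2\ge0.$$

**Step 3: reduction to an ordinary Lasso.** We can write $Q(\zeta)=\|\mathbf A\zeta\|_1$ for an injective matrix $\mathbf A$ with $P=4b^2+6$ rows. Note that $b^2+P\le\min(p,n)$. For $\beta\in\mathbb R^P$, define $\mathbb Z\beta$ to be $\eta(\mathbf A^+\beta)$ on the active units and $R(\mathrm{Id}-\mathbf A\mathbf A^+)\beta$ on $P$ further units. Fill the remaining rows and columns with zeros. Take $\lambda_1=\nu:=2\kappa$, and note that $\nu\to2$.

Every input to $F_1$ has the form $(\nu x,0)$. As $R\to\infty$ with $n$ fixed, the Lasso solutions stay bounded. Their limit points lie in the range of $\mathbf A$ and minimize the objective over that range, and the squared error on the $P$ further units tends to zero. Hence the fitted vector converges to $\nu$ times the fitted vector of (C.1), extended by zeros. There are finitely many $x$, so we can fix $R$ such that the error is always at most $n^{-2}$.

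**Step 4: the predictions.** For every $x$, the entries of $\eta^x$ are bounded, $|\eta^x|^2\ge b^2/16$, and $Q(\zeta^x)\le Cb^2$. Hence $\alpha_x$ is bounded. Flipping one coordinate changes $\eta^x$ by $O(\sqrt b)$ in $\ell_1$ norm and $Q(\zeta^x)$ by $O(1)$. It therefore changes $\alpha_x$ by $O(b^{-3/2})$.

For an active unit $i\in B$, let $x$ be the active part of $T^{-(S\cup\{i\})}$. By Hoeffding's inequality, $x$ is good except with probability $2b\exp(-b^{1/3}/8)$. Since $\|\cdot\|_{(1)}^2\le(n+1)\|\cdot\|^2$, we may replace $m_{1,i}$ by $\nu\mathbb E_S[\alpha_x\eta_i^x]$, and the inactive predictions by zero, with error $o(1)$ in $\|\cdot\|_{(1)}$.

From now on $\chi_A$ is evaluated at $T$. Separating the term that contains $v_B^x$, write

$$\nu\mathbb E_S[\alpha_x\eta_i^x]=1-y_0+R_i+b^{-1/2}\chi_{B\setminus i}\psi_i,\qquad\psi_i=\nu c\,\mathbb E_S\Big[\alpha_x\phi(\ell_x)\prod_{j\in(S\cap B)\setminus i}(1-2T_j)\Big].$$

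The remainder satisfies $\max_i\|R_i\|\to0$. Also $|D_jR_i|$ is at most $C/b$ for $j\in B$ and at most $Cb^{-3/2}$ for other active $j$. Thus $\|(R_i)_i\|_{(1)}=o(b)$.

Let $L_n=b^{-1}\sum_{j\le b^2}\xi_j$, $L_{n,i}=L_n-\xi_i/b$ and $h=2ce^{-\vartheta}\phi$. Uniformly in $i$, we have $\alpha_x\to1$ and $\ell_x+L_n\to0$ in probability. In the same sense,

$$\mathbb E_S\prod_{j\in(S\cap B)\setminus i}(1-2T_j)=(1-2q)^{\sum_{j\in B\setminus i}T_j}\to e^{-\vartheta}.$$

By boundedness, $\max_i\|\psi_i-h(L_{n,i})\|\to0$.

Flipping $T_j$ changes $\alpha_x\phi(\ell_x)$ by $O(1/b)$. It changes the product only if $j\in S$, which has probability $q=O(1/b)$. Hence $|D_j\{\psi_i-h(L_{n,i})\}|\le C/b$. By the product rule,

$$\sum_i\big\|b^{-1/2}\chi_{B\setminus i}\{\psi_i-h(L_{n,i})\}\big\|_{(1)}^2\le Cb^2\Big(\max_i\|\psi_i-h(L_{n,i})\|^2+b^{-1}\Big)=o(n).$$

By (B.3), we may therefore compute all limits using the predictions

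$$m_i^\circ=1-y_0+b^{-1/2}\chi_{B\setminus i}\,h(L_{n,i}),\qquad i\in B.$$

**Step 5: the limits.** Let $L_n'=b^{-1/2}\sum_B\chi_B$. The block vectors $(b^{-1/2}\sum_{i\in B}\xi_i,\chi_B)$ are independent and centered, with identity covariance and bounded fourth moments. So $(L_n,L_n')$ converges to a pair $(L,L')$ of independent standard normal variables. Since $\xi_i\chi_{B\setminus i}=-\chi_B$, (B.1) gives

$$\frac nb\{\hat\tau(\gamma^{\rm J})-\tau\}\overset{\rm d}\to\begin{cases}h(L)L'&\text{in part (i)},\\2y_0L+h(L)L'&\text{in part (ii)}.\end{cases}$$

In both cases Fatou's lemma gives $\liminf\sigma(\gamma^{\rm J})>0$. Also $\sigma(\gamma^{\rm J})$ is bounded by (A.3), so it converges along a further subsequence. The first limit equals zero, almost surely, exactly when $|L|\ge1$. This proves (i).

For (ii), evaluate $n\hat V$ using (B.2). The first sum is $4y_0^2b^2+o(b^2)$. The second is $4\sum_{i\ne j}T_iT_jD_jm_i^\circ D_im_j^\circ$. For $i\ne j$ in the same block,

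$$D_jm_i^\circ=-b^{-1/2}\chi_{B\setminus\{i,j\}}\{h(L_n)+O(1/b)\}.$$

For units in different blocks, $D_jm_i^\circ=O(b^{-3/2})$, and these pairs contribute $O(b)$ in total. The number of ordered treated pairs within blocks is $b^3\{1/4+o_{\mathbb P}(1)\}$. Thus $n\hat V/b^2=4y_0^2+h(L_n)^2+o_{\mathbb P}(1)$, and the studentized estimator converges to

$$\frac{2y_0L+h(L)L'}{\sqrt{4y_0^2+h(L)^2}}.$$

This variable has a continuous distribution and equals $L$ on $\{|L|\ge1\}$. On $\{|L|<1\}$ its absolute value exceeds any given $z$ with positive probability. For $z\ge1$, the limiting noncoverage probability is therefore strictly larger than $\mathbb P(|L|>z)$. ∎

## Appendix D. Proof of Proposition 2

Consider arm 1, and use the notation of (B.6). Expand $f_i^{\,i\to0}=\sum_{A\not\ni i}c_i(A)\xi_A'$. By regularity and (A.4) under the Bernoulli$(\pi')$ law,

$$\sum_{i,A}|A|\,c_i(A)^2\le Cn.\tag{D.1}$$

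Let $\check m_i$ be the prediction obtained by deleting the fold of unit $i$, and write $m_i=m_{1,i}$. Then $\mathbb E[\check m_i\mid T]=m_i=\sum_Ar^{|A|}c_i(A)\xi_A$. Since $1-r^2\le Cq$,

$$\sum_i\mathbb E(\check m_i-m_i)^2=\sum_{i,A}(1-r^{2|A|})c_i(A)^2\le Cqn.\tag{D.2}$$

Now fix $i\ne j$. If $i$ and $j$ share a label, then $\xi_i\xi_j\check m_i\check m_j$ has conditional mean zero. If their labels differ, the two thinned copies of any other assignment have correlation

$$r_*=\{\pi_1(1-2q)-\pi'^2\}/s'^2=r^2-\pi_1q^2/s'^2.$$

This lies in $[0,r^2]$ for large $K$. Consequently,

$$\mathbb E[\xi_i\xi_j(\check m_i\check m_j-m_im_j)]=\sum_{A\not\ni i,j}\Big(\frac{r^2r_*^{|A|}}{1-q}-r^{2+2|A|}\Big)c_i(A\cup j)\,c_j(A\cup i).$$

The factor in parentheses has absolute value at most $Cq+Cq^2|A|(1-q)^{|A|-1}\le Cq$. By (D.1), the sum over $i\ne j$ is $O(qn)$. Since $\sum_i\xi_im_i$ is the conditional mean of $\sum_i\xi_i\check m_i$ given $T$, combining this with (D.2) yields

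$$\mathbb E\Big\{\sum_i\xi_i(\check m_i-m_i)\Big\}^2\le Cqn.$$

The same holds for arm 0. As $\check\tau-\hat\tau$ is linear in $\gamma$, the first bound follows.

By (D.2), the first line of (3) changes by $O(\sqrt q)$ in mean absolute value. The sampled second line is conditionally unbiased given $T$. Let $\Delta_{ij}$ be the difference $\mathbf m_i-\mathbf m_i^{(-j)}$ evaluated with a single draw of $S$. It is bounded, and (D.1) gives $\sum_{i\ne j}\mathbb E|\Delta_{ij}|^2\le Cn$. Each sampled term, including its factor $n-1$, therefore has second moment at most $Cn$. The average of $M$ such terms has mean squared error at most $Cn/M$. The passage to the supremum over $\Gamma$ is as in Step 3 of Appendix B.

Finally, Step 4 of Appendix B uses only uniform consistency of the calibration criterion, so it applies to $\check V$. The limits in Appendix C carry over by Slutsky's theorem. ∎
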